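# ON THE EXACT ADDITIVITY OF EXPERTS UNDER CROSS-ENTROPY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under squared loss, removing several experts from a Mixture-of-Experts (MoE) output layer has an additive effect exactly when their outputs are orthogonal. We ask what takes the place of orthogonality under cross-entropy with $V$ classes. First, we show that at most $V-1$ experts can be pairwise additive, and that every prediction splits into $V-1$ experts whose knockouts are all exactly additive. Second, we classify these largest families. They are given by elliptic coordinates on the nodes of a tree, with hierarchical softmax as the binary case, and double and triple knockouts already force this form. With $D$ fewer experts, knockouts of size at most four force the same form on all but $2D$ of them, which is sharp. Finally, we determine how the answer changes under three constraints. At hidden width $m$, arbitrarily many experts can pass all knockout tests of size at most $t$ if and only if $m\ge 2t-1$. Requiring additivity at any second knockout strength lowers the capacity from $V-1$ to $\Theta(\log V)$. For linear experts with a softmax router, the capacity is the number of prime factors of $V$.

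## 1 INTRODUCTION

Anonymous (2027) report that, in six MoE language models, the loss change from a double knockout is close to the sum of the two single-knockout changes. The deviation is smallest in the last MoE layer. Their explanation uses a single layer with squared loss, where the interaction of two experts is the inner product of their contributions. In that model, width $m$ holds exactly $m$ nonzero additive experts, the largest families are the orthogonal bases, and pairwise additivity implies additivity of every larger or partial knockout.

The measured loss, however, is cross-entropy, and the authors note that their geometric account does not transfer to it. A softmax couples all classes through its normalizer, so it is not clear that experts with large, overlapping effects can be additive at all. This leads to our question:

*How many experts can be exactly additive under cross-entropy, and what do they look like?*

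First, we construct additive layers. Every distribution on $V$ classes can be produced by $V-1$ experts whose $2^{V-1}$ knockouts are all additive (Section 3.1). The experts need not be small, and each of them can change the probability of every class.

Second, we prove our main result, which is the converse. Any $V-1$ experts that are additive on pairs and triples arise from this construction (Section 3.2). Most of the structure survives slightly below capacity (Section 3.3).

Finally, we restrict the width, the knockout protocol, and the form of the experts (Section 4). Table 1 collects the answers. They show that several notions of additivity that coincide under squared loss are far apart under cross-entropy.

Table 1: Largest number of active experts that are exactly additive under cross-entropy.

| Constraint | Knockouts required to be additive | Capacity |
|---|---|---|
| $V$ classes | pairs, or all sets | $V-1$ |
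| Width $m\ge3$, any $V$ | pairs | unbounded |
| Width $m$, any $V$ | all sets | $m$ |
| $V$ classes | all sets, two strengths | $\Theta(\log V)$ |
| $V$ classes, linear experts | pairs, on all inputs | number of prime factors of $V$ |

## 2 BACKGROUND AND RELATED WORK

Recent work measures and decomposes interactions between ablations (Gong et al., 2026; Vaidyanathan et al., 2026). For softmax outputs, Xu & Yu (2026) identify a Fisher-weighted cross term, which approximates the interaction when logit changes are small. We study the exact equations, with no restriction on effect size.

These equations say that products of distinct functions have mean zero. Such families are known as multiplicative systems (Alexits, 1961), and Chen & Moitra (2019) use versions that fail at one high order to prove learning lower bounds. The closest classification we know is due to Price (1968). It characterizes Haar-type systems by algebraic conditions, including that the product of two members is a multiple of one of them. Our products may involve both members, which gives continuous families that are not of Haar type.

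The coordinates in our construction are classical. Under $p\mapsto\sqrt p$ they become elliptic coordinates on the sphere, composed along a tree. Kalnins & Miller (1986) obtain the same list by classifying orthogonal coordinates that separate the Hamilton–Jacobi equation, and Schöbel & Veselov (2015) relate it to real stable rational curves. Binary trees give hierarchical softmax (Morin & Bengio, 2005). Our contribution is that finitely many knockout identities at a single prediction force this list.

Three further ingredients are borrowed. Section 3.3 uses the bound of Haviv (2019) on orthogonal representations of Kneser graphs. Section 4.1 adapts the convex-position problem for subset sums studied by Martínez-Sandoval & Padrol (2021). The last step of Section 4.3 is the count of independent events on a uniform space (Eisenberg & Ghosh, 1987). We include proofs of the forms we need.

## 3 ADDITIVE EXPERTS IN A SOFTMAX LAYER

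Fix an input and $V\ge2$ classes. Let $g_i\in\mathbb R^V$ be the logit contribution of expert $i$, including its routing weight, and let $b\in\mathbb R^V$ collect the contributions that are never removed. The logits are $z=b+\sum_{i=1}^N g_i$ and the prediction is $p=\operatorname{softmax}(z)$. For a label distribution $y$, the loss is $\mathcal L(z)=\log\sum_v e^{z_v}-\langle y,z\rangle$.

As in Anonymous (2027), a knockout leaves the other routing weights unchanged. For $S\subseteq[N]$, write $g_S=\sum_{i\in S}g_i$ and define the loss change and the *interaction* by

$$\delta_S=\mathcal L(z-g_S)-\mathcal L(z),\qquad r_S=\delta_S-\sum_{i\in S}\delta_{\{i\}}.$$

The experts are *additive to order $t$* if $r_S=0$ whenever $|S|\le t$, and *additive* if this holds for all $S$. An expert is *active* if $g_i$ is not a constant vector.

We treat vectors as functions of the class, write $\mathbb E$ for expectation under $p$, and use the inner product $\mathbb E[ff']$. Set

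$$Z_i=\frac{e^{-g_i}}{\mathbb E e^{-g_i}}-1,\qquad Z_S=\prod_{i\in S}Z_i .$$

Thus $Z_i$ is the relative change in the predicted probabilities when expert $i$ is removed.

**Proposition 3.1** (Interaction under cross-entropy). *For every label, $r_S=\log\mathbb E\prod_{i\in S}(1+Z_i)$. The experts are additive to order $t$ if and only if $\mathbb EZ_S=0$ for $1\le|S|\le t$. In particular, at most $V-1$ active experts are additive to order two.*

*Proof.* We have $\delta_S=\langle y,g_S\rangle+\log\mathbb Ee^{-g_S}$, which gives the formula. Expanding the product and inducting on $|S|$ gives the equivalence. At order two, $1,Z_1,\dots,Z_N$ are nonzero and orthogonal. □

Conversely, any mean-zero functions $Z_i$, rescaled to exceed $-1$, are realized by $g_i=-\log(1+Z_i)$ and $b=\log p-\sum_i g_i$.

### 3.1 Every Prediction Splits into $V-1$ Additive Experts

A *marked tree* is a rooted tree whose leaves are the classes. We identify each node with the set of leaves below it. Each internal node $B$ has $k=k_B\ge2$ children $B_1,\dots,B_k$, marked with real positions $u_1<\dots<u_k$. Write $u_B(v)=u_r$ for $v\in B_r$.

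For a positive distribution $p$, the equation

$$\sum_{r=1}^{k}\frac{p(B_r)}{u_r-a}=0 \tag{3.1}$$

has exactly one root $a_{B,j}(p)$ in each gap $(u_j,u_{j+1})$. There are $\sum_B(k_B-1)=V-1$ roots in total, and they form a coordinate system on the open simplex (Lemma A.1). For positive distributions $p$ and $q$, the *tree layer from $q$ to $p$* has one expert for each coordinate:

$$g_{B,j}(v)=\begin{cases}\log\dfrac{u_B(v)-a_{B,j}(p)}{u_B(v)-a_{B,j}(q)},&v\in B,\\[2mm]0,&v\notin B.\end{cases} \tag{3.2}$$

The ratio is positive because both roots lie in the same gap. The expert is active exactly when the two roots differ.

**Proposition 3.2** (Tree layers are additive). *With $b=\log q$, the tree layer from $q$ to $p$ predicts $p$ and is additive.*

Removing an expert resets one coordinate from its value at $p$ to its value at $q$. For example, take one node with positions $0,3,6$, and let $p$ and $q$ have coordinates $(1,4)$ and $(2,5)$. The predictions after removing no expert, the first, the second, and both are

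$$\tfrac1{18}(4,4,10),\qquad\tfrac1{18}(8,2,8),\qquad\tfrac1{18}(5,8,5),\qquad\tfrac1{18}(10,4,4).$$

The outer two vectors have the same entrywise product as the inner two, so the interaction is zero for every label.

The construction can be applied at each input. Any positive predictor $x\mapsto p(x)$, with any positive routing weights $s_i(x)$, is therefore computed by the $V-1$ experts $g_i(x)/s_i(x)$, which are additive on every input. Taking $q$ uniform removes the need for a shared contribution.

### 3.2 Every Largest Additive Family Is a Tree Layer

**Theorem 3.1** (Classification at capacity). *For $V-1$ active experts, the following are equivalent.*

1. *They are additive to order three.*
2. *They are additive.*
3. *Up to their order and the addition of constant vectors, they form the tree layer from $\operatorname{softmax}(b)$ to $p$ for some marked tree.*

*For every $V\ge4$, order three cannot be replaced by order two.*

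Thus $O(V^3)$ knockout identities imply all $2^{V-1}$. The theorem assumes no hierarchy, yet it produces one. The sets of classes whose probabilities two experts change must be disjoint, nested, or equal. When they are equal, the two relative probability changes are fractional linear functions of each other.

### 3.3 The Structure Persists Below Capacity

**Theorem 3.2** (Structure below capacity). *Let $D\ge1$, and suppose that $V-1-D$ active experts are additive to order four.*

1. *All but at most $2D$ of them are, up to constants, members of a single tree layer with prediction $p$.*
2. *If they are additive to order $\max\{4,D+2\}$, they are additive.*

*The bound $2D$ is attained for every $D$. For every $V\ge6$, there are $V-2$ active experts that are additive to order three but not to order four.*

The last statement shows that the triple-knockout certificate fails as soon as one expert is missing. Appendix A proves the results of this section.

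## 4 CAPACITY UNDER FURTHER CONSTRAINTS

### 4.1 Pairwise Additivity Does Not Require Width

In a language model, the hidden width is much smaller than the vocabulary. Suppose that $g_i=Uh_i$, with expert outputs $h_i\in\mathbb R^m$ and an unembedding $U\in\mathbb R^{V\times m}$. Let $N(m,t)$ be the supremum, over $V$, $U$ and $b$, of the number of active experts that are additive to order $t$.

**Theorem 4.1** (Width threshold). *For all $m\ge1$ and $t\ge2$,*

$$N(m,t)=\begin{cases}m,&m<t,\\ m+1,&t\le m\le 2t-2,\\ \infty,&m\ge2t-1.\end{cases}$$

*In the last case, all cosines between the $h_i$ can be made arbitrarily close to one.*

Full additivity therefore obeys the same bound $N\le m$ as under squared loss. Pairwise additivity does not. Already at width three, any number of nearly parallel experts can pass every double-knockout test exactly, although no four of them are additive.

### 4.2 A Second Knockout Strength Makes Capacity Logarithmic

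An intervention may also damp or amplify an expert. Fix a real $\alpha\notin\{0,1\}$ and put $\delta(\lambda)=\mathcal L(z-\sum_i\lambda_ig_i)-\mathcal L(z)$. The experts are *additive at strengths $\alpha$ and $1$* if $\delta(\lambda)=\sum_i\delta(\lambda_ie_i)$ for all $\lambda\in\{0,\alpha,1\}^N$.

**Theorem 4.2** (Collapse of capacity). *If $N$ active experts are additive at strengths $\alpha$ and $1$, then $N\le5.3\log_2V$. For $\alpha=1/2$, they satisfy $N\le\log_2V$. For every $\alpha$, there is such a family with $N=\lfloor\log_2V\rfloor$.*

The bound does not depend on $\alpha$, $p$, or the sizes of the contributions. Even $\alpha=0.99$ raises the number of classes needed for $N$ experts from $N+1$ to $2^{\Omega(N)}$.

### 4.3 Linear Experts Are Additive Only When the Classes Factor

We now take the single-layer model of Anonymous (2027) and change only its loss. Thus $b=0$ and $g_i(x)=s_i(x)W_ix$, where $W_i\in\mathbb R^{V\times d}$ and $s(x)=\operatorname{softmax}(Rx)$. Let $\xi_i(v)\in\mathbb R^d$ be row $v$ of $W_i$.

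**Theorem 4.3** (Linear experts). *Suppose that the rows of $R$ are distinct and that no $\xi_i$ is constant. The following are equivalent.*

1. *The experts are additive to order two on a set of inputs of positive Lebesgue measure.*
2. *They are additive on every input.*
3. *For a uniformly random class $v$, the vectors $\xi_1(v),\dots,\xi_N(v)$ are mutually independent.*

*The largest possible $N$ is the number of prime factors of $V$, counted with multiplicity.*

For this model, the counterpart of orthogonal teachers is a factorization of the classes into independent attributes. If $V$ is prime, no such layer with at least two experts is additive. Appendix B proves the results of this section.

## 5 CONCLUSION

A softmax layer holds $V-1$ exactly additive experts, and tree layers play the role that orthogonal bases play under squared loss. Triple knockouts certify additivity at capacity, whereas double knockouts do not bound the number of experts even at width three. Additivity at two strengths, or across inputs with linear experts, permits only logarithmically many experts.

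These results concern exact additivity at individual inputs, with no normalization between the experts and the logits. They do not assert that pretrained models contain tree layers. Approximate and domain-averaged versions remain open, as does the best constant in Theorem 4.2.

## REFERENCES

G. Alexits. *Convergence Problems of Orthogonal Series*. Pergamon, 1961.

Anonymous. On the additivity of expert contributions in mixture-of-experts models. Under review at ICLR, 2027.

S. Chen and A. Moitra. Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC*, 2019.

B. Eisenberg and B. K. Ghosh. Independent events in a discrete uniform probability space. *The American Statistician*, 41, 1987.

Z. Gong et al. Conditional co-ablation: Recovering self-repair backups in transformer circuits. *arXiv:2607.01940*, 2026.

I. Haviv. Topological bounds on the dimension of orthogonal representations of graphs. *European Journal of Combinatorics*, 81, 2019.

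F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

E. G. Kalnins and W. Miller. Separation of variables on $n$-dimensional Riemannian manifolds I. *Journal of Mathematical Physics*, 27, 1986.

L. Martínez-Sandoval and A. Padrol. The convex dimension of hypergraphs and the hypersimplicial Van Kampen–Flores theorem. *Journal of Combinatorial Theory, Series B*, 149, 2021.

F. Morin and Y. Bengio. Hierarchical probabilistic neural network language model. In *AISTATS*, 2005.

M. A. Nielsen and I. L. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.

J. J. Price. An algebraic characterization of certain orthonormal systems. *Proceedings of the AMS*, 19, 1968.

K. Schöbel and A. P. Veselov. Separation coordinates, moduli spaces and Stasheff polytopes. *Communications in Mathematical Physics*, 337, 2015.

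S. Vaidyanathan, D. Arbour, A. Mueller, S. Niekum, and D. Jensen. The curse of multiple mediators: Hidden interaction effects in activation patching. *arXiv:2606.27510*, 2026.

Y. Xu and J. Yu. When does blockwise additivity break? Diagnosing and repairing the additive assumption in distillation-based architecture search. *arXiv:2611.07487*, 2026.

## APPENDIX

## A THEORY OF TREE LAYERS

Call a pair $i\ne j$ *closed* if $Z_iZ_j\in\operatorname{span}\{Z_i,Z_j\}$. We first show that the families in which every pair is closed are exactly the subfamilies of tree layers. We then show that additivity forces pairs to be closed when few dimensions remain.

### A.1 Coordinates and Proof of Proposition 3.2

**Lemma A.1** (Tree coordinates). *For a marked tree, the map $p\mapsto(a_{B,j}(p))$ is a bijection from the open simplex onto the product of the gaps. For constants $c_v>0$ depending only on the marked tree,*

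$$p(v)=c_v\prod_{B\ni v}\ \prod_{j=1}^{k_B-1}\big|u_B(v)-a_{B,j}(p)\big|, \tag{A.1}$$

*where $B$ ranges over internal nodes.*

*Proof.* At a node $B$, put $\pi_r=p(B_r)/p(B)$ and $P(a)=\sum_r\pi_r\prod_{s\ne r}(a-u_s)$. This polynomial is monic of degree $k-1$, and

$$\pi_r=\frac{P(u_r)}{\prod_{s\neq r}(u_r-u_s)}. \tag{A.2}$$

Its values at the positions alternate in sign, so it has one root in each gap. These roots are the solutions of (3.1).

Conversely, a monic $P$ of degree $k-1$ with one root in each gap defines positive numbers $\pi_r$ through (A.2). Comparing leading coefficients in Lagrange interpolation shows that they sum to one. Finally, positive distributions correspond bijectively to positive conditional probabilities at all nodes. Multiplying (A.2) along the path to $v$ gives (A.1). □

*Proof of Proposition 3.2.* Equation (A.1) gives $\sum_{B,j}g_{B,j}=\log p-\log q$, so the prediction is $p$. Let $C_{B,j}$ equal $1/(u_B-a_{B,j}(p))$ on $B$ and zero elsewhere. It has mean zero by (3.1), and

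$$e^{-g_{B,j}}=1+\big(a_{B,j}(p)-a_{B,j}(q)\big)C_{B,j}. \tag{A.3}$$

Hence $Z_{B,j}$ is a multiple of $C_{B,j}$.

Every pair is closed. This is immediate if one of the two functions is zero, or if their nodes are disjoint. For strictly nested nodes, the upper function is constant on the lower node. For two roots $a\ne a'$ at the same node,

$$\frac1{(u-a)(u-a')}=\frac1{a-a'}\Big(\frac1{u-a}-\frac1{u-a'}\Big).$$

Induction now gives $Z_S\in\operatorname{span}\{Z_i:i\in S\}$ for every nonempty $S$. Thus $\mathbb EZ_S=0$, and Proposition 3.1 applies. □

### A.2 Closed Pairs Force a Tree

**Lemma A.2** (Closed families). *If every pair in a family of active experts is closed, then, up to constants, these are exactly the active experts of a tree layer from some $q$ to $p$.*

*Proof.* Let $B^i$ be the support of $Z_i$, and call the level sets of $Z_i$ inside $B^i$ its *cells*. There are at least two cells, since $Z_i$ is nonzero and has mean zero.

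**Step 1. Compare two experts.** Write $Z_iZ_j=\beta Z_i+\gamma Z_j$. Taking expectations shows that $Z_i$ and $Z_j$ are orthogonal. There are three cases.

- If $\beta=\gamma=0$, the supports are disjoint.
- If $\beta\ne0=\gamma$, then $Z_j=\beta$ on $B^i$, so $B^i$ lies in one cell of $Z_j$. The case $\gamma\ne0=\beta$ is symmetric.
- If $\beta\gamma\ne0$, each function vanishes wherever the other does. On their common support, $1=\beta/Z_j+\gamma/Z_i$.

Equal supports occur only in the third case. For each support $B$, choose one expert with that support and let $u_B$ be the reciprocal of its function on $B$. Every expert with support $B$ then satisfies

$$Z_i=\frac{\tau_i}{u_B-a_i}\quad\text{on }B, \tag{A.4}$$

where $\tau_i\neq0$ and $a_i$ is not a value of $u_B$. In particular, these experts have the same cells.

**Step 2. Build the tree.** Consider $[V]$, all supports, all cells, and all singletons. By Step 1, any two of these sets are disjoint or nested, so they form a rooted tree in which every internal node has at least two children. Any of these sets that lies strictly inside a support lies inside one of its cells. The children of a support $B$ are therefore its cells, and we mark them with the values of $u_B$. At the other internal nodes, choose arbitrary distinct positions.

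**Step 3. Identify the experts.** The condition $\mathbb EZ_i=0$ is (3.1), so $a_i=a_{B,j}(p)$ for some $j$. Different experts receive different indices $(B,j)$, since nonzero orthogonal functions are not proportional. On $B$,

$$0<1+Z_i=\frac{u_B-(a_i-\tau_i)}{u_B-a_i},$$

so $a_i-\tau_i$ lies in the same gap as $a_i$. By Lemma A.1, some $q$ has coordinate $a_i-\tau_i$ at each used index and the coordinate of $p$ at each unused index. Equation (A.3) shows that the tree layer from $q$ to $p$ has exactly the given nonzero functions $Z_i$. These determine the $g_i$ up to constants. □

### A.3 Proof of Theorem 3.1

*Proof.* Assume statement 1. Then $1,Z_1,\dots,Z_{V-1}$ is an orthogonal basis of $\mathbb R^V$. For $i\ne j$, the product $Z_iZ_j$ is orthogonal to $1$ and to every $Z_k$ with $k\notin\{i,j\}$. Hence every pair is closed, and Lemma A.2 gives a tree layer from some $q$ to $p$, with all $V-1$ indices used. Since $\sum_ig_i=\log p-\log q$ up to a constant, $q=\operatorname{softmax}(b)$. This proves statement 3. Proposition 3.2 gives $3\Rightarrow2$, and $2\Rightarrow1$ is immediate.

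For the last claim, take the uniform distribution on $\{\pm1\}^2$ and the functions $\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2$. They have mean zero and are pairwise orthogonal, but their product is $1$. Rescaling gives an example with $V=4$.

To increase $V$, *split* a class into two equally likely classes, copy the existing function values to both, and add a function equal to $1$ and $-1$ on the two new classes and zero elsewhere. Every product containing the new function has mean zero, and all other means are unchanged. This adds one class and one expert. □

### A.4 Proof of Theorem 3.2

*Proof.* **Step 1. Bound the pairs that are not closed.** The orthogonal complement $H$ of $1,Z_1,\dots,Z_N$ has dimension $D$. Additivity to order three gives

$$Z_iZ_j=\beta_{ij}Z_i+\gamma_{ij}Z_j+w_{ij},\qquad w_{ij}\in H,$$

and the pair is closed exactly when $w_{ij}=0$. For disjoint pairs, additivity to order four gives

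$$0=\mathbb E[Z_iZ_jZ_kZ_l]=\mathbb E[w_{ij}w_{kl}]. \tag{A.5}$$

A maximal collection of disjoint pairs that are not closed thus has at most $D$ members. After setting aside the experts in these pairs, every remaining pair is closed. Lemma A.2 proves statement 1.

**Step 2. Bound a minimal failure.** Let $S$ be a minimal nonempty set with $\mathbb EZ_S\neq0$, and relabel it as $[s]$, where $s\ge5$. No pair in $S$ is closed, since otherwise $\mathbb EZ_S$ would be a combination of two means of order $s-1$. We show that $s\le D+2$, which is the case of Haviv's bound that we need.

Choose signs so that the vectors $w'_{ij}=\pm w_{ij}$ lie in one open half-space of $H$. On the subspace $X=\{x\in\mathbb R^s:\sum_ix_i=\sum_i i\,x_i=0\}$, define

$$F(x)=\sum_{i<j}x_i^+x_j^+w'_{ij}-\sum_{i<j}x_i^-x_j^-w'_{ij},$$

where $x_i^\pm=\max\{\pm x_i,0\}$. The two sums are orthogonal by (A.5). A nonzero $x\in X$ has at least three nonzero entries, hence two of the same sign, so at least one sum is nonzero. Thus $F$ is odd, continuous, and nowhere zero on the unit sphere of $X$. The Borsuk–Ulam theorem gives $D\ge\dim X=s-2$. This proves statement 2.

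**Step 3. Construct the extremal examples.** For $n\in\{3,4\}$, take two classes of probabilities $1/2$ and $1/18$, on which all of $Z_1,\dots,Z_n$ equal $1$ and $-1$, respectively. Add $n$ classes of probability $4/(9n)$ each. Let $Z_i$ equal $(1-3n)/2$ on the $i$-th of these and $1/2$ on the others. For $|S|=k$,

$$\mathbb EZ_S=\frac12+\frac{(-1)^k}{18}+\frac49\cdot\frac{1-3k}{2^k},$$

which is $0$ for $k=1,2,3$ and $1/4$ for $k=4$. The case $n=4$, followed by splitting and rescaling, proves the last claim of the theorem.

The case $n=3$ is additive on five classes. No pair is closed, because the first two classes would require both $\beta+\gamma=1$ and $\beta+\gamma=-1$. Take $D$ equally likely disjoint copies and extend their functions by zero. Add the $D-1$ functions $C_{B,j}$ of a marked tree whose leaves are the copies.

This gives $4D-1$ experts on $5D$ classes. A product involving two copies vanishes. A product involving exactly one copy is a constant times a mean-zero product on that copy. The remaining products have mean zero by the proof of Proposition 3.2, so the family is additive. All pairs in a tree layer are closed, so at least two experts from each copy must be set aside. □

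## B PROOFS OF THE CONSTRAINED CAPACITIES

### B.1 Proof of Theorem 4.1

*Proof.* **Step 1. Derive inequalities from convexity.** Put $K(g)=\log\mathbb Ee^{-g}$ and $\kappa_i=K(g_i)$. Additivity to order $t$ means $K(g_S)=\sum_{i\in S}\kappa_i$ for $|S|\le t$. Define $\ell_i^S=\langle\nabla K(g_S),g_i\rangle-\kappa_i$.

The function $K$ is strictly convex along nonconstant directions. The vectors $g_i$ are nonconstant, and so is $g_i-g_k$ for $i\neq k$, because $Z_i$ and $Z_k$ are nonzero and orthogonal. For $|S|\le t$, $i\in S$ and $k\notin S$, compare the tangent at $g_S$ with the values at $g_S-g_i$, $g_S+g_k$ and $g_S-g_i+g_k$. This gives

$$\ell_i^S>0,\qquad \ell_k^S<0\ \text{ if }|S|<t,\qquad \ell_k^S<\ell_i^S. \tag{B.1}$$

**Step 2. Prove the upper bounds.** Suppose $m<t$ and $N\ge m+1$. There is a nonzero $c$, supported on $[m+1]$, with $\sum c_ih_i=0$ and $\sum c_i\kappa_i\ge0$. For $S=\{i:c_i>0\}$, we then have $\sum c_i\ell_i^S\le0$. If some $c_k$ is negative, then $|S|<t$. So (B.1) makes every term with $c_i\neq0$ positive, a contradiction.

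Suppose $m\le2t-2$ and $N\ge m+2$. There is a nonzero $c$, supported on at most $2t$ indices, with $\sum c_ih_i=0$ and $\sum c_i\kappa_i=0$. Hence $\sum c_i\ell_i^S=0$ for every $S$. If $c$ or $-c$ has fewer than $t$ positive entries, the preceding sign argument gives a contradiction. Otherwise both have exactly $t$, and we may assume $\sum c_i\ge0$. With $S=\{i:c_i>0\}$ and $\mu=\min_{i\in S}\ell_i^S>0$, (B.1) gives $\sum c_i\ell_i^S>\mu\sum c_i\ge0$, again a contradiction.

**Step 3. Realize a configuration by a softmax.** Now let $h_i\in\mathbb R^m$ and $\kappa_i\in\mathbb R$ be given, and put $\ell_i(\theta)=\langle\theta,h_i\rangle-\kappa_i$. Let $\mathcal S$ be the collection of subsets of $[N]$ of size at most $t$. Suppose that for each $S\in\mathcal S$ there is a $\theta_S$ such that

$$L(T,S)=\sum_{i\in T}\ell_i(\theta_S)$$

is maximized over $T\in\mathcal S$ only at $T=S$. Use $\mathcal S$ as the set of classes, and let row $S$ of $U$ be $-\Lambda\theta_S^\top$.

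As $\Lambda\to\infty$, the matrix $A_{TS}=e^{\Lambda(L(T,S)-L(S,S))}$ tends to the identity. For large $\Lambda$, the solution of $Aw=\mathbf 1$ is therefore positive. Set $p(S)=w_Se^{-\Lambda L(S,S)}$. The equation for $T=\emptyset$ says that $p$ is a distribution, and the others say that $K(g_T)=\Lambda\sum_{i\in T}\kappa_i$. With $b=\log p-\sum_ig_i$, the experts are additive to order $t$. They are active because $\ell_i(\theta_\emptyset)<0<\ell_i(\theta_{\{i\}})$.

**Step 4. Choose the configurations.** The condition of Step 3 holds for $S$ if $\ell_i(\theta_S)$ is positive on $S$ and negative elsewhere. For $N=m$, take $\ell_i(\theta)=\theta_i$. For $N=m+1$ and $t\le m$, add $\ell_{m+1}(\theta)=-1-\sum_i\theta_i$. The values then range over all vectors with sum $-1$, so every proper subset occurs in this way.

For $m=2t-1$, choose any distinct $\sigma_1,\dots,\sigma_N>0$, and set $h_i=(\sigma_i,\dots,\sigma_i^{2t-1})$ and $\kappa_i=\sigma_i^{2t}$. Then $\ell_i(\theta)=f(\sigma_i)$, where $f$ can be any polynomial with $f(0)=0$ and leading term $-\sigma^{2t}$. Choose

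$$f(\sigma)=\begin{cases}\varepsilon\sigma-\sigma^{2(t-|S|)}\prod_{i\in S}(\sigma-\sigma_i)^2,&|S|<t,\\[1mm] \prod_{i\in S}\sigma_i^2-\prod_{i\in S}(\sigma-\sigma_i)^2,&|S|=t.\end{cases}$$

For small $\varepsilon>0$, the first polynomial gives positive values on $S$ and negative values on the other indices. The second attains its positive maximum exactly at the $t$ indices of $S$. Step 3 applies in both cases. Taking the $\sigma_i$ close to one makes the $h_i$ nearly parallel, and padding with zeros handles larger $m$. □

### B.2 Proof of Theorem 4.2

We use two published facts. First, a compact convex set of dimension $n$ contains an ellipsoid whose dilation by $n$ about its center contains the set (John, 1948). Second, let $\mathsf S(\rho)=-\operatorname{tr}\rho\log_2\rho$. For positive semidefinite matrices $\rho_v$ of trace one and a distribution $\pi$ with Shannon entropy $H(\pi)$,

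$$\mathsf S\Big(\sum_v\pi_v\rho_v\Big)\le H(\pi)+\sum_v\pi_v\mathsf S(\rho_v) \tag{B.2}$$

(Nielsen & Chuang, 2000, Theorem 11.10).

*Proof.* Let $E_i=\operatorname{span}\{1,e^{-\alpha g_i},e^{-g_i}\}$. By multilinearity, the hypothesis is equivalent to

$$\mathbb E\prod_i\varphi_i=\prod_i\mathbb E\varphi_i\qquad\text{for all }\varphi_i\in E_i. \tag{B.3}$$

**Step 1. Find nonnegative functions with a prescribed zero.** The set $\mathcal K_i=\{\varphi\in E_i:\varphi\ge0,\ \mathbb E\varphi=1\}$ is compact and convex. It has dimension one or two and contains the constant $1$ in its relative interior.

Order $0,\alpha,1$ as $\lambda_0<\lambda_1<\lambda_2$, and write $\lambda_1=(1-\eta)\lambda_0+\eta\lambda_2$. For a class $v$, put $f=g_i-g_i(v)$. By strict convexity,

$$(1-\eta)e^{-\lambda_0f}+\eta e^{-\lambda_2f}-e^{-\lambda_1f}$$

is nonnegative and vanishes only where $f=0$. After normalization, it is an element of $\mathcal K_i$ that vanishes at $v$.

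**Step 2. Normalize each expert.** John's theorem gives $\varphi_{i0},\varphi_{i1},\varphi_{i2}\in E_i$, with means $1,0,0$, such that the functions $\varphi_{i0}+\theta_1\varphi_{i1}+\theta_2\varphi_{i2}$ lie in $\mathcal K_i$ for $\|\theta\|\le1$ and cover $\mathcal K_i$ for $\|\theta\|\le2$. In dimension one, take $\varphi_{i2}=0$. The center $\varphi_{i0}$ lies in the relative interior, so it is strictly positive.

Nonnegativity on the inner ellipse gives the upper bound below, and Step 1 gives the lower bound:

$$\tfrac12\varphi_{i0}\le\sqrt{\varphi_{i1}^2+\varphi_{i2}^2}\le\varphi_{i0}\qquad\text{at every class}.$$

Consequently, at every class the matrix

$$\rho_i=\frac1{2\varphi_{i0}}\begin{pmatrix}\varphi_{i0}+\varphi_{i1}&\varphi_{i2}\\ \varphi_{i2}&\varphi_{i0}-\varphi_{i1}\end{pmatrix}$$

has trace one and smaller eigenvalue in $[0,1/4]$. Its entropy is at most $2-\frac34\log_23$.

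**Step 3. Compare entropies.** By (B.3), $\pi_v=p(v)\prod_i\varphi_{i0}(v)$ is a distribution, and

$$\sum_v\pi_v\bigotimes_{i=1}^N\rho_i(v)=2^{-N}I.$$

Entropy adds over tensor products, so (B.2) gives $N\le\log_2V+N(2-\frac34\log_23)$. Since $\frac34\log_23-1>1/5.3$, the general bound follows.

**Step 4. Prove the remaining claims.** For $\alpha=1/2$, put $Y_i=e^{-g_i/2}-\mathbb Ee^{-g_i/2}$. Both $Y_i$ and $Y_i^2$ lie in $E_i$. By (B.3), the $2^N$ products $\prod_{i\in S}Y_i$ are orthogonal and nonzero, so $2^N\le V$.

Conversely, if $2^N\le V$, map the classes onto $\{0,1\}^N$, choose $p$ so that the image is uniform, and let $g_i$ be the $i$-th bit. Independence gives (B.3) for every $\alpha$. □

### B.3 Proof of Theorem 4.3

For $w=(w_1,\dots,w_N)\in(\mathbb R^d)^N$, write $f_w(x)=\sum_is_i(x)\langle w_i,x\rangle$.

**Lemma B.1** (Independence of gated exponentials). *If the rows of $R$ are distinct, the functions $e^{f_w}$ are linearly independent.*

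*Proof.* We use the classical differentiation argument for independence of exponentials. Suppose that $\sum_wc_we^{f_w}=0$ is a nontrivial finite relation. Restrict it to a line $x=\lambda x_0$, chosen so that the entries of $Rx_0$ are distinct and the tuples $(\langle w_i,x_0\rangle)_i$ are distinct. The restricted functions $f_w$ are then distinct, because exponentials with distinct rates are linearly independent. They vanish at zero and belong to the field $\mathbb F$ of quotients of exponential polynomials in $\lambda$, which is closed under differentiation.

We first show that if $f\in\mathbb F$ and $e^f$ agrees on an interval with some $G\in\mathbb F$, then $f$ is affine. We have $f'=G'/G$ on $\mathbb C$. The right side has only simple poles, whereas the derivative of a meromorphic function has no simple poles. Hence $G$ has no zeros or poles. As an entire quotient of functions of order at most one, it has order at most one. Hadamard's factorization theorem then makes $f$ affine.

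Group together the $f_w$ whose differences are affine, and hence multiples of $\lambda$. The relation becomes $\sum_{j=1}^nG_je^{f_j}=0$, with no difference $f_j-f_k$ affine. Each $G_j\in\mathbb F$ is a nontrivial sum of exponentials with distinct rates, so it is nonzero.

Among all relations of this form with nonzero coefficients in $\mathbb F$, take one with $n$ minimal. Necessarily $n\geq2$. Dividing by the last term and differentiating gives a shorter relation, so all its coefficients vanish. Thus $(G_1/G_n)e^{f_1-f_n}$ is constant on an interval. The preceding claim makes $f_1-f_n$ affine, a contradiction. □

*Proof of Theorem 4.3.* **Step 1. Decouple the routing weights.** For $\theta\in(\mathbb R^d)^N$, let

$$M(\theta)=\frac1V\sum_v\exp\sum_i\langle\theta_i,\xi_i(v)\rangle,$$

and let $\theta^S$ be $\theta$ with the blocks in $S$ set to zero. The pair $i,j$ is additive at $x$ exactly when

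$$M(\theta)M(\theta^{\{i,j\}})-M(\theta^{\{i\}})M(\theta^{\{j\}})=0 \tag{B.4}$$

at $\theta_k=s_k(x)x$. Under statement 1, analyticity extends this identity to every $x$. The left side is a finite sum $\sum_wc_w\exp\sum_k\langle w_k,\theta_k\rangle$, which becomes $\sum_wc_we^{f_w(x)}$ under the substitution. Lemma B.1 gives $c_w=0$ for all $w$. Therefore (B.4) holds for all $\theta$.

**Step 2. Deduce independence.** Take logarithms in (B.4) and induct on the number of nonzero blocks of $\theta$. This shows that $M$ is the product of the moment generating functions of the $\xi_i$, which is statement 3. Conversely, this factorization makes the loss a constant plus a sum of one term for each expert. This gives statement 2, and hence statement 1.

**Step 3. Count the experts.** For each $i$, choose a level set of $\xi_i$ and write its probability as $n_i/d_i$ in lowest terms, so that $d_i\ge2$. For a prime $\ell$, independence makes $V\prod_{i:\,\ell\mid d_i}n_i/d_i$ an integer. None of these numerators is divisible by $\ell$. It follows that $\prod_id_i$ divides $V$, so $N$ is at most the number of prime factors of $V$.

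For equality, write $V=\ell_1\cdots\ell_N$ with each $\ell_i$ prime and identify the classes with $\prod_i[\ell_i]$. Taking $\xi_i(v)=v_ie_1$ gives $N$ independent, nonconstant row functions. □
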